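# On the Worst-Case Efficiency of Online Nonparametric Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a smooth density, the efficiency of the online kernel estimator relative to the classical one falls to 0.9186 in dimension four and then rises again. We ask how low it can fall when nothing is assumed about smoothness. The data are IID, the loss is squared error, and both estimators are tuned by an oracle. Suppose that the $i$th observation is smoothed with the bandwidth that is classically optimal for sample size $e\cdot i$. We prove that the geometric mean of the efficiency, taken over the logarithm of the sample size, is then asymptotically at least $4e^{-4/e}=0.9183\ldots$. This holds in every dimension, for every density and kernel with finite, nonzero risk. The constant is sharp, even against arbitrary nonrandom bandwidths and updating weights in $[0,1]$. With $2i$ in place of $e\cdot i$, the risk at every sample size $n$ is at most $1+e^{-2}+2/n$ times the best classical risk. Averaging is needed for the first constant: for one continuous density and the uniform kernel, every such updating scheme has lower limiting efficiency at most 0.91.

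*Key words and phrases:* Bias-variance trade-off, kernel density estimation, online updating, oracle bandwidth, relative efficiency.

## 1. Introduction

When data arrive in a stream, a classical kernel estimator has to revisit old observations whenever its bandwidth changes. The recursive estimator of Wolverton and Wagner (1969) avoids this by giving each observation a bandwidth on arrival and never revising it. Following Kong and Xia (2019), we call the two approaches OFFLINE and ONLINE. For a smooth $p$-variate density and a second-order kernel, their optimal mean squared errors have limiting ratio

$$
2^{4/(p+4)}\left(\frac{p+2}{p+4}\right)^{(2p+4)/(p+4)}. \tag{1.1}
$$

This was obtained by Mokkadem, Pelletier and Slaoui (2009), and by Kong and Xia (2019), who found the same ratio for local constant regression and varying coefficient models. The latter authors point out that (1.1) is smallest at $p=4$, where it is 0.9186. Hall and Patil (1994) had seen a similar dip as a function of the order of the derivative being estimated.

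The most general formula of this kind that we know is in Lam, Zhang and Zhang (2019, Theorem 4). They allow any estimator whose bias and variance are asymptotically powers of the tuning parameter. If the OFFLINE risk is of order $n^{-\rho}$, their result gives the efficiency

$$
\mathcal E(\rho)=2^{\rho}(1-\rho/2)^{2-\rho}, \tag{1.2}
$$

which is (1.1) when $\rho=4/(p+4)$.

All these comparisons use power-law expansions of the bias and variance, together with regularly varying tuning sequences. They do not cover a density whose roughness changes with the scale, or a sample too small for the expansions to apply. Comte and Marie (2019) give finite-sample bounds, but their benchmarks are rates over smoothness classes and other ONLINE estimators. Hall and Patil (1994) and Yang and Yao (2021) reduce the loss of efficiency for smooth targets by going beyond a single recursion.

Our purpose is to decide whether a loss of about 8% is the worst that can happen. Averaged over the stream, it is. We show that (1.2) is a lower bound for every problem with rate exponent $\rho$, so power laws are least favourable. Its minimum, $4e^{-4/e}$, is guaranteed by a single rule even when no rate exponent exists. For $0<\rho<1$ these bounds cannot be improved by any nonrandom convex updating scheme, however irregular. For efficiency at all large sample sizes simultaneously, we place the best universal constant between 0.88 and 0.91, but do not determine it. Like (1.1), our results compare oracle choices of bandwidth, and we do not treat data-driven selection.

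Section 2 gives the bound on mean efficiency and its sharpness. Section 3 deals with individual sample sizes, Section 4 with regression, and Section 5 with numerical values in the smooth case. Proofs are collected at the end.

## 2. Nonparametric Density Estimation

Only the additive form of the kernel estimator matters, so we use general notation. Let $Z,Z_1,Z_2,\ldots$ be IID, and let the target $\theta$ lie in a real separable Hilbert space. For each $h$ in a set $\mathcal H$, let $\phi_h(Z)$ be a random element of that space, and put

$$
b(h)=\|E\phi_h(Z)-\theta\|,\qquad v(h)=E\|\phi_h(Z)-E\phi_h(Z)\|^2 .
$$

The OFFLINE estimator $\hat\theta_n(h)=n^{-1}\sum_{i\le n}\phi_h(Z_i)$ has mean squared error $b(h)^2+v(h)/n$. We extend its optimal value to real sample sizes by

$$
R(t)=\inf_{h\in\mathcal H}\{b(h)^2+v(h)/t\},\qquad t>0. \tag{2.1}
$$

Our only standing assumption is the following.

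(A1) $E\|\phi_h(Z)\|^2<\infty$ for every $h\in\mathcal H$, and $R(1)>0$.

To estimate a density $f$ at a point $\mathbf x\in\mathbb R^p$, take $\theta=f(\mathbf x)$ and $\phi_h(\mathbf X)=K_h(\mathbf X-\mathbf x)$, where $K_h=h^{-p}K(\cdot/h)$. The moment condition then holds for every bounded $K$. For integrated squared error, take $\theta=f$ and $\phi_h(\mathbf X)=K_h(\mathbf X-\cdot)$, with $f,K\in L^2$. The kernel may take negative values, and $h$ may also stand for a bandwidth matrix or for the kernel itself.

### 2.1. ONLINE estimation with look-ahead

An *ONLINE scheme* is a recursion

$$
\tilde\theta_n=(1-\beta_n)\tilde\theta_{n-1}+\beta_n\phi_{\tilde h_n}(Z_n), \tag{2.2}
$$

with nonrandom $\tilde h_n\in\mathcal H$ and $\beta_n\in[0,1]$, and with $\beta_1=1$. Its risk and relative efficiency are

$$
\tilde R_n=E\|\tilde\theta_n-\theta\|^2,\qquad \mathrm{eff}_n=R(n)/\tilde R_n .
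$$

Let $h^*(t)$ be any minimizer in (2.1). The scheme with *look-ahead* $c$ is

$$
\beta_i=1/i,\qquad \tilde h_i=h^*(ci). \tag{2.3}
$$

It treats each observation as though the sample were already $c$ times as large. If the infimum in (2.1) is not attained, we use the near-minimizers described in Section S1. This multiplies our bounds on $\tilde R_n$ by at most $1+\varepsilon n^{-1/2}$, for any chosen $\varepsilon\in(0,1]$, and leaves the statements of Section 2 unchanged.

### 2.2. Mean efficiency over the stream

Without smoothness assumptions, $\mathrm{eff}_n$ need not converge. In the spirit of the congregated error of Kong and Xia (2019), we therefore assess the whole sequence of estimates. Define the *mean efficiency*

$$
\mathrm{EFF}_N=\exp\left\{\frac{\sum_{n\le N}n^{-1}\log \mathrm{eff}_n}{\sum_{n\le N}n^{-1}}\right\}.
$$

Each doubling of the sample size receives asymptotically the same weight. If $\mathrm{eff}_n$ has a positive limit, as in (1.1), then $\mathrm{EFF}_N$ has the same limit.

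**Theorem 1.** *Suppose* (A1) *holds. Let $\rho\in[0,1]$, and use look-ahead $c=4/(2-\rho)$. There is an absolute constant $C_0$ such that, for every $N\ge1$,*

$$
\sum_{n\le N}\frac{\log \mathrm{eff}_n}{n}\ \ge\ \log\mathcal E(\rho)\,\log N-(1-\log c)\left\{\log\frac{R(1)}{R(N)}-\rho\log N\right\}-C_0 .
$$

The estimation problem enters the right side only through the middle term. That term vanishes when $c=e$, which corresponds to $\rho=2-4/e$. It is also negligible when $\rho$ matches the rate of $R$.

**Corollary 1.** *Suppose* (A1) *holds.*

*(i) With look-ahead $e$, we have $\mathrm{EFF}_N\ge 4e^{-4/e}-C_1/\log N$ for all $N\ge2$, where $C_1$ is an absolute constant.*

*(ii) If $\log R(n)/\log n\to-\rho$, then look-ahead $4/(2-\rho)$ gives $\liminf_N\mathrm{EFF}_N\ge\mathcal E(\rho)$.*

We call $\rho$ in (ii) the *rate exponent*. Its existence is much weaker than a power-law expansion, since $n^\rho R(n)$ may oscillate or be unbounded. As $\mathcal E(0)=\mathcal E(1)=1$, there is no asymptotic loss in the mean when the OFFLINE rate is logarithmic or nearly parametric.

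### 2.3. Optimality among all updating schemes

For the converse we consider power-law problems in which the biases at different bandwidths cannot cancel.

(A2) $\mathcal H=(0,\infty)$. For some unit vector $u$, the function $a(h)=\langle E\phi_h(Z)-\theta,u\rangle$ satisfies $\inf_{h\ge\delta}a(h)>0$ for every $\delta>0$. There are positive constants $\gamma,\nu,\kappa_1,\kappa_2$ such that, as $h\to0$,

$$
a(h)\sim b(h)\sim\kappa_1h^{\gamma},\qquad v(h)\sim\kappa_2h^{-\nu}.
$$

**Theorem 2.** *Under* (A1) *and* (A2)*, the rate exponent is $\rho=2\gamma/(2\gamma+\nu)$, and every ONLINE scheme* (2.2) *satisfies*

$$
\limsup_{N\to\infty}\mathrm{EFF}_N\le\mathcal E(\rho).
$$

The optimality results of Mokkadem, Pelletier and Slaoui (2009) and Kong and Xia (2019) concern regular tuning sequences. Theorem 2 also covers oscillating bandwidths, skipped observations and restarts.

For an example, let $K$ be a bounded probability density with compact support, let $f(\mathbf y)=f_0(1-\|\mathbf y\|^\gamma)_+$, and let $\mathbf x=0$. With $u=-1$,

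$$
a(h)=b(h)=f_0\int K(\mathbf y)\min(1,h^\gamma\|\mathbf y\|^\gamma)\,d\mathbf y,\qquad v(h)\sim f_0h^{-p}\int K^2 .
$$

Thus (A1) and (A2) hold with $\nu=p$, and varying $\gamma$ gives every $\rho\in(0,1)$. Together with Corollary 1, this proves the following.

**Corollary 2.** *Fix $p\ge1$ and a bounded, compactly supported probability kernel. For mean squared error at a point,*

$$
\min_f\ \sup_{\text{ONLINE schemes}}\ \liminf_{N\to\infty}\mathrm{EFF}_N=4e^{-4/e},
$$

*where $f$ ranges over the continuous densities satisfying* (A1)*. If $f$ is restricted to have rate exponent $\rho\in(0,1)$, the minimum is $\mathcal E(\rho)$.*

The constant is also sharp for integrated error when the kernel may vary. Take $f$ normal, and let $K$ have Fourier transform $\exp(-\|\omega\|^\gamma)$. Then (A2) holds by dominated convergence, with the Fourier transform of $u$ a positive multiple of $-\|\omega\|^\gamma$ times that of $f$.

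The least favourable smoothness is $\gamma=p(e-2)/(4-e)$. For $\gamma=2$ this gives $p=3.57$. The dip of (1.1) at $p=4$ therefore comes within 0.0003 of the worst value over all densities, kernels and dimensions.

## 3. Efficiency at Every Sample Size

### 3.1. A finite-sample guarantee

A bound on the mean leaves room for bad stretches of the stream, and the remainder in Corollary 1 decays slowly. The next result controls each $n$ separately.

**Theorem 3.** *Suppose* (A1) *holds and the infimum in* (2.1) *is attained for each $t$. With look-ahead $2$,*

$$
\tilde R_n\le\left(1+e^{-2}+\frac2n\right)R(n)\qquad\text{for every } n\ge1 .
$$

*Over all families $\{\phi_h\}$, the constant $1+e^{-2}$ is the smallest possible for this rule. With look-ahead $e$, we have $\tilde R_n\le(1.17+e/n)R(n)$ for every $n\ge1$.*

Hence look-ahead 2 always gives $\liminf_n\mathrm{eff}_n\ge(1+e^{-2})^{-1}>0.88$. Since $R(n)\ge R(1)/n$, the series $\sum R(n)$ diverges. It follows that the congregated error $N^{-1}\sum_{n\le N}\tilde R_n$ is at most $1+e^{-2}+o(1)$ times its OFFLINE counterpart.

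### 3.2. Why averaging is needed

At individual sample sizes, power laws are no longer least favourable. A bias that decreases in steps is worse.

**Theorem 4.** *Let $p=1$ and let $K$ be the uniform density on $[-1,1]$. There is a continuous density $f$ such that, for estimating $f(0)$, every ONLINE scheme* (2.2) *has*

$$
\liminf_{n\to\infty}\mathrm{eff}_n\le0.91<4e^{-4/e}.
$$

## 4. Nonparametric Regression and Varying Coefficient Models

Suppose $E(Y\mid\mathbf X)=m(\mathbf X)$, $EY^2<\infty$, $K$ is bounded, and the design density has $f(\mathbf x)>0$. Take $\theta=0$, $\mathcal H=(0,h_0]$ and

$$
\phi_h(\mathbf X,Y)=K_h(\mathbf X-\mathbf x)\{Y-m(\mathbf x)\}/f(\mathbf x).
$$

The errors of the OFFLINE and ONLINE Nadaraya-Watson estimators are exactly $\hat\theta_n(h)f(\mathbf x)/\hat f_n(\mathbf x)$ and $\tilde\theta_nf(\mathbf x)/\tilde f_n(\mathbf x)$. Here $\hat f_n$ and $\tilde f_n$ are the corresponding density estimators. When these are consistent, $\hat\theta_n(h)$ and $\tilde\theta_n$ are the usual leading terms. Provided $R(1)>0$, Theorems 1 and 3 apply to the mean squares of these terms, with no smoothness required of $m$.

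The same holds for the local constant estimator in the model $Y=\mathbf X^\top\mathbf g(U)+\varepsilon$. Its linear term at $u_0$ is generated by

$$
\phi_h=\{f_U(u_0)E(\mathbf X\mathbf X^\top\mid U=u_0)\}^{-1}K_h(U-u_0)\,\mathbf X\{Y-\mathbf X^\top\mathbf g(u_0)\},
$$

and we need only that the inverse exists and (A1) holds. We make no claim about the exact risks of these ratio estimators.

## 5. Numerical Comparison

The universal rules cost little in regular problems. Under (A1) and (A2), Section S3 shows that look-ahead $c$ gives

$$
\lim_{n\to\infty}\frac1{\mathrm{eff}_n}=\frac{(1-\rho)c^{-\rho}}{(1-\rho/2)^2}+\frac{\rho\,c^{1-\rho}}{2-\rho}. \tag{5.1}
$$

The unique minimizer is $c=4/(2-\rho)$, which corresponds to the bandwidth correction found in the earlier papers. Taking $\rho=2-4/e$ shows that $e$ is the only fixed look-ahead for which Corollary 1(i) holds.

Table 1. Limiting efficiencies from (5.1), with $\rho=4/(p+4)$.

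| $p$ | 1 | 2 | 4 | 10 | 20 |
|---|---|---|---|---|---|
| best $c$ | 3.333 | 3.000 | 2.667 | 2.333 | 2.182 |
| efficiency, best $c$ | 0.9432 | 0.9245 | 0.9186 | 0.9359 | 0.9570 |
| efficiency, $c=e$ | 0.9399 | 0.9235 | 0.9185 | 0.9337 | 0.9536 |
| efficiency, $c=2$ | 0.9218 | 0.9071 | 0.9091 | 0.9337 | 0.9565 |

## Supplementary Materials: Proofs

The proofs of Theorems 1 and 2 bound a running cost by a constant plus a telescoping term, as in the storage-function method of Willems (1972). The proof of Theorem 3 combines a weighted Cauchy-Schwarz inequality, familiar from Hardy's (1936) proof of Carlson's inequality, with the monotone flattening known as ironing (Myerson (1981)).

### S1. Preliminaries

The closure of $\{(b(h),v(h)):h\in\mathcal H\}$ contains, for each $t$, a pair $(b_t,v_t)$ with $R(t)=b_t^2+v_t/t$. We take the pair belonging to $h^*(t)$ when a minimizer exists.

Put $F(t)=tR(t)=\inf_h\{tb(h)^2+v(h)\}$. This function is positive, nondecreasing and concave, and $b_t^2$ is a supergradient at $t$. Hence $b_t$ is nonincreasing and $F'(t)=b_t^2$ almost everywhere. For $s<t$, optimality at $s$ gives $v_t-v_s\ge s(b_s^2-b_t^2)\ge0$. Since $R$ is nonincreasing and $F$ is nondecreasing, $\log R$ is 1-Lipschitz in $\log t$. Integrating $v_s=F(s)-sF'(s)$ gives

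$$
\int_0^tv_s\,ds=2\int_0^tF(s)\,ds-tF(t)=tF(0+)+\int_0^t(t-2s)b_s^2\,ds. \tag{S.1}
$$

For $c\in[2,4]$ define

$$
U_n=\Big(\sum_{i\le n}b_{ci}\Big)^2+\sum_{i\le n}v_{ci},\qquad
G(t)=\Big(\int_0^tb_{cs}\,ds\Big)^2+\int_0^tv_{cs}\,ds,
$$

and let $\bar R(t)=G(t)/t^2$. For the scheme (2.3), independence and the triangle inequality give $n^2\tilde R_n\le U_n$. The monotonicity of $b_t$ and $v_t$, together with $v_{cn}\le F(cn)\le cF(n)$, gives

$$
U_n\le G(n+1),\qquad U_n\le G(n)+cF(n). \tag{S.2}
$$

If minimizers do not exist, choose $\tilde h_i$ with $|b(\tilde h_i)-b_{ci}|\le\delta2^{-i}$ and $|v(\tilde h_i)-v_{ci}|\le\delta^22^{-i}$. Then $n^2\tilde R_n\le(U_n^{1/2}+2\delta)^2$. Also $U_n\ge\sum_{i\le n}(b_{ci}^2+v_{ci})\ge nR(1)$. For small $\delta$, therefore, $n^2\tilde R_n\le(1+\varepsilon n^{-1/2})U_n$. The proofs of the upper bounds on risk below all bound $U_n$. In Theorem 1 the extra factor only changes $C_0$, because $\sum n^{-3/2}<\infty$.

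### S2. Proof of Theorem 1

A dot denotes $t\,d/dt$, and relations between derivatives hold almost everywhere. Define

$$
B=\int_0^tb_s\,ds,\quad H=2\int_0^tF(s)\,ds,\quad w=\frac{tF}{H},\quad \xi=\frac{B^2}{H},\quad r=1-\frac{tb_t^2}{F}=-\frac{\dot R}{R}.
$$

The functions $w$ and $\xi$ are locally absolutely continuous. Concavity and monotonicity of $F$ give $1/2\le w\le1$. Since $B^2\le t\int_0^tb_s^2ds\le tF$, we have $0\le\xi\le w$. By (S.1),

$$
\frac{\bar R(t/c)}{R(t)}=\frac{B^2+c(H-tF)}{tF}=\frac{\xi+c(1-w)}{w}\le5. \tag{S.3}
$$

*Step 1: a differential inequality.* From $\dot H=2wH$ and $tF=t^2R$,

$$
\frac{\dot w}{w}=2-r-2w,\qquad \dot\xi=2\sqrt{w\xi(1-r)}-2w\xi\le1-r-w\xi. \tag{S.4}
$$

Let $\psi(w)=cw(1-w)-2\log w$. Apply $\log z\le z-1$ to $z=w\xi+cw(1-w)$, and then use (S.4). This gives

$$
\log\frac{\bar R(t/c)}{R(t)}\le w\xi-1+\psi(w)\le-r-\dot\xi+\psi(w). \tag{S.5}
$$

Put $w_0=2/c=1-\rho/2$. Then $\psi(w_0)=\rho-2\log w_0$ and $\psi'(w_0)=-4$. With $q=w/w_0$,

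$$
\psi(w)-\psi(w_0)+4(w-w_0)=2\{q-1-\log q-w_0(q-1)^2\}.
$$

The right side is nonpositive. Indeed,

$$
q-1-\log q=\int_1^q\frac{s-1}{s}\,ds\le\frac{(q-1)^2}{2\min(1,q)},
$$

and $\min(1,q)\ge1/(2w_0)$ because $w$ and $w_0$ are both at least $1/2$.

By (S.4), $-4(w-w_0)=2(r-\rho)+2\dot w/w$. Substituting in (S.5),

$$
\log\frac{\bar R(t/c)}{R(t)}\le-2\log w_0-\rho+r+t\frac{d}{dt}(2\log w-\xi). \tag{S.6}
$$

*Step 2: integration.* Write $D=\log\{R(1)/R(N)\}$ and $T=N+2$. All $O(\cdot)$ terms in the rest of this proof have absolute constants. Integrate (S.6) against $dt/t$ over $[2c,cT]$. The function $2\log w-\xi$ is bounded, and $\log R$ is 1-Lipschitz in $\log t$, so

$$
\int_2^T\log\frac{\bar R(s)}{R(cs)}\,\frac{ds}{s}\le(-2\log w_0-\rho)\log N+D+O(1).
$$

The Lipschitz property also gives

$$
\int_2^T\log\frac{R(cs)}{R(s)}\,\frac{ds}{s}=\left(\int_T^{cT}-\int_2^{2c}\right)\log R(s)\,\frac{ds}{s}=-D\log c+O(1).
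$$

Add these two relations and use $\log\mathcal E(\rho)=2\log w_0+\rho\log c$. We obtain

$$
\int_2^T\log\frac{\bar R(s)}{R(s)}\,\frac{ds}{s}\le-\log\mathcal E(\rho)\log N+(1-\log c)(D-\rho\log N)+O(1). \tag{S.7}
$$

*Step 3: discretization.* Let $\ell_n=\log[U_n/\{n^2R(n)\}]$. For $s\in[n+1,n+2]$, (S.2) and (S.3) give

$$
\ell_n\le2\log(1+2/n)+\log\{\bar R(s)/R(s)\}\le\log45 .
$$

Since $0\le n^{-1}-\int_{n+1}^{n+2}ds/s\le2n^{-2}$, it follows that

$$
\frac{\ell_n}{n}\le\int_{n+1}^{n+2}\log\frac{\bar R(s)}{R(s)}\,\frac{ds}{s}+O(n^{-2}).
$$

Summing over $n\le N$ and applying (S.7) proves the theorem. Corollary 1 follows on dividing by $\sum_{n\le N}n^{-1}=\log N+O(1)$, since $\mathcal E(2-4/e)=4e^{-4/e}$. ∎

### S3. Proofs of Theorem 2 and (5.1)

Let $\rho=2\gamma/(2\gamma+\nu)$ and $w_0=1-\rho/2$. Set $x(h)=a(h)/\sqrt{1-\rho}$ and $y(h)=\sqrt{v(h)/\rho}$. As $h\to0$,

$$
x(h)^{2(1-\rho)}y(h)^{2\rho}\to\kappa:=\Big(\frac{\kappa_1^2}{1-\rho}\Big)^{1-\rho}\Big(\frac{\kappa_2}{\rho}\Big)^{\rho}.
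$$

Bandwidths bounded away from zero have bias bounded away from zero. Minimizing $\kappa_1^2h^{2\gamma}+\kappa_2h^{-\nu}/t$ therefore shows that $R(t)\sim\kappa t^{-\rho}$.

Take any ONLINE scheme, and put

$$
x_n=\frac{\langle E\tilde\theta_n-\theta,u\rangle}{\sqrt{1-\rho}},\qquad y_n=\Big(\frac{E\|\tilde\theta_n-E\tilde\theta_n\|^2}{\rho}\Big)^{1/2}.
$$

Writing $\beta=\beta_n$ and $h=\tilde h_n$, we have

$$
x_n=(1-\beta)x_{n-1}+\beta x(h),\qquad y_n^2=(1-\beta)^2y_{n-1}^2+\beta^2y(h)^2. \tag{S.8}
$$

In particular, $x_n>0$. Define

$$
L_n=\frac{(1-\rho)x_n+\rho y_n/2}{w_0},\qquad z_n=\frac{y_n}{L_n}\in[0,2/\rho].
$$

*Step 1: the risk in terms of $L_n$ and $z_n$.* Let $s=\rho(z_n-1)$, so that $s\le2$. Then $y_n/L_n=1+s/\rho$ and $x_n/L_n=1-s/\{2(1-\rho)\}$. As $\tilde R_n\ge(1-\rho)x_n^2+\rho y_n^2$,

$$
\frac{\tilde R_n}{L_n^2}\ge1+s+s^2\Big\{\frac1\rho+\frac1{4(1-\rho)}\Big\}\ge1+s+\frac94s^2\ge e^{s}. \tag{S.9}
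$$

The last step holds because $(e^s-1-s)/s^2$ is increasing and is below $9/4$ at $s=2$.

*Step 2: how fast $L_n$ can decrease.* Fix $\kappa'\in(0,\kappa)$ and $\eta>0$, and define

$$
M(\Lambda)=\left\{\frac{\kappa'}{\mathcal E(\rho)\Lambda^2}\right\}^{1/\rho}.
$$

Choose $\delta>0$ so that $x(h)^{2(1-\rho)}y(h)^{2\rho}\ge\kappa'$ for $h\le\delta$. Then choose $\epsilon>0$ so small that

$$
w_0\epsilon\le(1-\rho)\inf_{h>\delta}x(h),\qquad \exp[2/\{\rho M(\epsilon)\}]\le1+\eta .
$$

We claim that, for $n\ge2$ and $0<\Lambda\le\epsilon$,

$$
L_n\ge(1-\beta)L_{n-1}+\beta\Lambda-\frac{\rho y_n}{2M(\Lambda)}. \tag{S.10}
$$

If $\beta=0$ or $h>\delta$, this follows directly from (S.8) and the choice of $\epsilon$. Otherwise $y_n>0$, and (S.8) gives $y_n-(1-\beta)y_{n-1}\ge\beta^2y(h)^2/(2y_n)$. Apply the arithmetic-geometric mean inequality with weights $1-\rho$, $\rho/2$ and $\rho/2$:

$$
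\begin{aligned}
w_0\Big\{L_n-(1-\beta)L_{n-1}+\frac{\rho y_n}{2M(\Lambda)}\Big\}
&\ge(1-\rho)\beta x(h)+\frac\rho2\cdot\frac{\beta^2y(h)^2}{2y_n}+\frac\rho2\cdot\frac{w_0y_n}{M(\Lambda)}\\
&\ge\beta\sqrt{\kappa'}\Big\{\frac{w_0}{2M(\Lambda)}\Big\}^{\rho/2}=w_0\beta\Lambda .
\end{aligned}
$$

This proves (S.10).

Let $\Lambda_n=\min(L_n,\epsilon)$ and $M_n=M(\Lambda_n)$. The number $M_n$ acts as an effective sample size. Taking $\Lambda=\Lambda_{n-1}$ in (S.10) gives $\Lambda_{n-1}/L_n\le1+\rho z_n/(2M_{n-1})$. The same bound holds for $\Lambda_{n-1}/\Lambda_n$, because $\Lambda_{n-1}\le\epsilon$. Hence $M_n\le M_{n-1}\exp(z_n/M_{n-1})$. Since $M_{n-1}\ge M(\epsilon)$,

$$
M_n-M_{n-1}\le z_n\exp(z_n/M_{n-1})\le(1+\eta)z_n. \tag{S.11}
$$

*Step 3: summation.* We have $L_n^2\ge\Lambda_n^2=\kappa'M_n^{-\rho}/\mathcal E(\rho)$. By (S.9),

$$
\log\frac{\mathcal E(\rho)\tilde R_n}{\kappa'n^{-\rho}}\ge\rho\Big(\log\frac n{M_n}+z_n-1\Big)\ge\rho\Big(z_n-\frac{M_n}n\Big).
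$$

By (S.11), $M_n\le M_1+(1+\eta)\sum_{i\le n}z_i$. The $z_i$ are bounded and $\sum_{n\ge i}n^{-2}\le i^{-1}+i^{-2}$, so

$$
\sum_{n\le N}\frac{M_n}{n^2}\le(1+\eta)\sum_{i\le N}\frac{z_i}{i}+O(1).
$$

Using $z_i\le2/\rho$, we conclude that

$$
\sum_{n\le N}\frac1n\log\frac{\mathcal E(\rho)\tilde R_n}{\kappa'n^{-\rho}}\ge-2\eta\log N-O(1).
$$

Thus $\limsup_N\mathrm{EFF}_N\le\mathcal E(\rho)e^{2\eta}\kappa/\kappa'$. Letting $\eta\downarrow0$ and $\kappa'\uparrow\kappa$ proves Theorem 2.

For (5.1), recall that $F$ is concave and $F(t)\sim\kappa t^{1-\rho}$. Bounding the supergradient by difference quotients gives $b_t^2\sim(1-\rho)\kappa t^{-\rho}$, and hence $v_t\sim\rho\kappa t^{1-\rho}$. In particular, $\tilde h_i\to0$. The norm of the ONLINE bias lies between the averages of $a(\tilde h_i)$ and $b(\tilde h_i)$, which are asymptotically equal. Summing powers of $i$ gives (5.1). ∎

### S4. Proof of Theorem 3

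Let $(c,C)$ be $(2,1+e^{-2})$ or $(e,1.17)$. By (S.2), it suffices to prove $\bar R(t)\le CR(t)$ for every $t>0$. Dividing all variances by $t$ replaces $(b_s,v_s)$ by $(b_{ts},v_{ts}/t)$, so we may take $t=1$. By (S.1),

$$
CR(1)-\bar R(1)=(C-1)F(0+)+\int_0^cq(s)b_s^2\,ds-\Big(\frac1c\int_0^cb_s\,ds\Big)^2, \tag{S.12}
$$

where $q(s)=C\,1\{s<1\}-1+2s/c$.

Put $s_\pm=1\pm cC/4$ and $\ell=C/2-1+2/c$. In both cases $0<s_-<s_+<c$. Let $\bar q=\ell$ on $[s_-,s_+]$ and $\bar q=q$ elsewhere. Then $\bar q$ is continuous and nondecreasing, with $\bar q(0)=C-1>0$ and $\bar q(c)=1$.

The difference $q-\bar q$ equals $2(s-s_-)/c\ge0$ on $[s_-,1)$ and $2(s-s_+)/c\le0$ on $[1,s_+]$, and its integral is zero. Since $b_s$ is nonincreasing, $\int qb_s^2\ge\int\bar qb_s^2$. Moreover,

$$
\int_0^c\frac{ds}{\bar q(s)}=\frac c2\Big\{\frac C\ell-\log(C-1)\Big\}\le c^2 .
$$

Indeed, the expression in braces equals 4 in the first case, and is less than $5.42<2e$ in the second. By the Cauchy-Schwarz inequality,

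$$
\Big(\int_0^cb_s\,ds\Big)^2\le c^2\int_0^c\bar q(s)b_s^2\,ds .
$$

Hence (S.12) is nonnegative, which proves both bounds.

For sharpness, take $c=2$ and $g=1/\bar q$. Let $V(h)=\int_0^hg^2-hg(h)^2$, which is nonnegative. For a given $n$, consider the family

$$
\mathcal H=[0,2],\qquad\theta=0,\qquad\phi_h(Z)=g(h)+\sqrt{nV(h)}\,Z,\qquad Z\sim N(0,1).
$$

The line $s\mapsto sg(h)^2+V(h)$ is tangent at $h$ to the concave function $\int_0^sg^2$. We may therefore take $h^*(ns)=s$ for $0<s\le2$. This gives $R(n)=\int_0^1g^2$ and

$$
\tilde R_n=\Big\{\frac1n\sum_{i\le n}g(2i/n)\Big\}^2+\frac1n\sum_{i\le n}V(2i/n).
$$

As $n\to\infty$, this tends to the value of $\bar R(1)$ for $(b_s,v_s)=(g(s),V(s))$. For that pair $F(0+)=0$, $g$ is constant on $[s_-,s_+]$, and the Cauchy-Schwarz step is an equality. So (S.12) vanishes, and $\tilde R_n/R(n)\to1+e^{-2}$. ∎

### S5. Proof of Theorem 4

*Step 1: the density.* Let $\lambda=3/4$ and $h_j=\lambda^{2j}$, and let $J$ be large. Choose a nondecreasing $C^1$ function $a$ on $(0,h_J]$ such that

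$$
a(h)=\lambda^j\quad\text{for }(1+1/j)h_{j+1}\le h\le h_j,\quad j\ge J,
$$

with $ha'(h)=O(j\lambda^j)$ on $[h_{j+1},(1+1/j)h_{j+1}]$. Put $f(0)=1$, and $f(\pm h)=1-a(h)-ha'(h)$ for $0<h\le h_J$. For large $J$, this function is continuous with values in $[1/2,1]$. Extend it to an even, positive, continuous density bounded by 1.

For $h\le h_J$ we have $a(h)=1-EK_h(X)$, and we use this formula to define $a(h)$ for larger $h$. The function $a$ is continuous and positive, and tends to 1 at infinity. Thus $\inf_{h\ge\delta}a(h)>0$ for each $\delta>0$. Also $v(h)>0$ for all $h$, and $v(h)\sim1/(2h)$ as $h\to0$.

*Step 2: a constraint on every bandwidth.* There are $\epsilon_j\to0$ such that, for all large $j$ and all $h>0$,

$$
4\lambda^{-j}a(h)+3(1+\epsilon_j)\lambda^j\sqrt{2v(h)}\ge7. \tag{S.13}
$$

If $h\ge h_{j-2}$, then $a(h)\ge\lambda^{j-2}$, and the first term is at least $64/9>7$. Otherwise, for some $k\ge j-2$,

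$$
(1+1/k)h_{k+1}\le h<\{1+1/(k-1)\}h_k .
$$

Then $a(h)\ge\lambda^k$ and $\sqrt{2v(h)}\ge\{1-o(1)\}\lambda^{-k}$, uniformly as $j\to\infty$. Finally, $4\lambda^m+3\lambda^{-m}\ge7$ for every integer $m$, since the left side is convex in $m$ and equals 7 at $m=0$ and $m=1$. This proves (S.13).

*Step 3: a recursion over blocks.* Let $n_j=\lceil(13/24)\lambda^{-4j}\rceil$. The bandwidth $h_j$ shows that $R(n_j)\le\{25/13+o(1)\}\lambda^{2j}$. For an ONLINE scheme, define $x_j,y_j>0$ by

$$
1-E\tilde\theta_{n_j}=\lambda^jx_j,\qquad \mathrm{Var}(\tilde\theta_{n_j})=\tfrac{12}{13}\lambda^{2j}y_j^2 .
$$

Suppose that $\liminf_n\mathrm{eff}_n>0.91$. Then, for all large $j$,

$$
13x_j^2+12y_j^2\le25/0.91. \tag{S.14}
$$

In particular, $7-4x_j>0$ and $y_j^2<3$.

Iterating (2.2) gives $\tilde\theta_{n_j}=\omega\tilde\theta_{n_{j-1}}+\sum_i\omega_iK_{\tilde h_i}(X_i)$. The sum is over $n_{j-1}<i\le n_j$, and the weights are nonnegative with $\omega+\sum_i\omega_i=1$. Put $s_j^2=(13/12)\lambda^{-2j}\sum_i\omega_i^2v(\tilde h_i)$, so that

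$$
y_j^2=(\omega y_{j-1}/\lambda)^2+s_j^2 .
$$

Let $\tau_j=(7\lambda-4x_j)/y_j$. By (S.13) and the Cauchy-Schwarz inequality,

$$
\begin{aligned}
7-4x_j&\le\omega(7-4x_{j-1}/\lambda)+3(1+\epsilon_j)\lambda^j\sum_i\omega_i\sqrt{2v(\tilde h_i)}\\
&\le\tau_{j-1}\,\omega y_{j-1}/\lambda+k_js_j,
\end{aligned}
$$

where

$$
k_j^2=\frac{216}{13}(1+\epsilon_j)^2\lambda^{4j}(n_j-n_{j-1})\to9(1-\lambda^4)=\frac{1575}{256}.
$$

A second use of the Cauchy-Schwarz inequality gives $(7-4x_j)^2\le(\tau_{j-1}^2+k_j^2)y_j^2$. Since $(7-4x)^2-(7\lambda-4x)^2=343/16-14x$, we obtain

$$
\tau_j^2\le\tau_{j-1}^2+\frac{7\,(225y_j^2+512x_j-784)}{256\,y_j^2}+o(1).
$$

By (S.14),

$$
225y_j^2+512x_j\le\frac{468.75}{0.91}-243.75x_j^2+512x_j\le\frac{468.75}{0.91}+\frac{256^2}{243.75}<783.98 .
$$

As $y_j^2<3$, the nonnegative sequence $\tau_j^2$ eventually decreases by at least a fixed positive amount at every step. This is impossible. ∎

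## References

Comte, F. and Marie, N. (2019). Bandwidth selection for the Wolverton-Wagner estimator. ArXiv preprint: 1902.00734.

Hall, P. and Patil, P. (1994). On the efficiency of on-line density estimators. *IEEE Transactions on Information Theory* **40**, 1504-1512.

Hardy, G. H. (1936). A note on two inequalities. *Journal of the London Mathematical Society* **11**, 167-170.

Kong, E. and Xia, Y. (2019). On the efficiency of online approach to nonparametric smoothing of big data. *Statistica Sinica* **29**, 185-201.

Lam, H., Zhang, X. and Zhang, X. (2019). Enhanced balancing of bias-variance tradeoff in stochastic estimation: a minimax perspective. ArXiv preprint: 1902.04673.

Mokkadem, A., Pelletier, M. and Slaoui, Y. (2009). The stochastic approximation method for the estimation of a multivariate probability density. *Journal of Statistical Planning and Inference* **139**, 2459-2478.

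Myerson, R. B. (1981). Optimal auction design. *Mathematics of Operations Research* **6**, 58-73.

Willems, J. C. (1972). Dissipative dynamical systems, part I: general theory. *Archive for Rational Mechanics and Analysis* **45**, 321-351.

Wolverton, C. T. and Wagner, T. J. (1969). Asymptotically optimal discriminant functions for pattern classification. *IEEE Transactions on Information Theory* **15**, 258-265.

Yang, Y. and Yao, F. (2021). Online estimation for functional data. ArXiv preprint: 2111.02750.
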